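# What Did Practice Teach? Minimax Rates for True Skill Gain from Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A task selector for a skill-evolving agent sees only successes and failures. The existing guarantee for profile-guided selection concerns changes in an estimated profile, and it can hold even when the selector always picks the less useful task. We determine, up to logarithmic factors, the minimax dynamic regret for the agent's *true* skill change, for every finite task pool with known multidimensional item response parameters. With $T$ rounds, skill increments of order $1/T$, and an $L^p$ budget $V$ on the drift of learning rates, the regret is $(V^3/T)^\alpha$. The exponent is determined by $p$ and by which faces of the feature polytope carry tasks that jointly measure all skills. When the whole pool does so, $\alpha$ lies between $1/6$ and $1/5$, with phase transitions at $p=3/2$ and $p=(9+\sqrt{21})/10$. Under a path-length budget, the worst-case regret in feature dimension $d_f$ is $\widetilde\Theta(\sqrt{d_fV}\,T^{-1/6})$, so the required practice budget is cubic in $d_f$.

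## 1 Introduction

In the task-selection model of Zhang et al. (2026), each attempt both measures a latent skill state and changes it. Their method, SPG-Select, estimates the state by multidimensional item response theory (MIRT) and rewards a task by the gap-weighted change in that estimate. They bound dynamic regret for this surrogate, and they state that it does not directly measure true skill change.

The two objectives can differ completely. Suppose two tasks have the same item parameters, but only one teaches anything. The next outcome has the same law under either choice, and so does the next profile update. Every policy then has zero surrogate regret, including the one that always selects the useless task.

Standard bandit bounds do not settle the matter either. A bounded skill that improves steadily over $T$ rounds moves by order $1/T$ per round, while each outcome has noise of order one. The natural path length is then $P_T=V/T$. At this scale even the optimal bandit rate $T^{2/3}P_T^{1/3}$ exceeds the whole range of the skill. Learning remains possible because gains persist and affect many later outcomes. However, the tasks that reveal a gain may be poor tasks to practice. This leads to our question: *how much true skill must a selector give up to find out what its tasks teach?*

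Our answer has three parts. First, we sort all finite pools into four geometric types and find the minimax exponent of each type under every $L^p$ drift budget. Second, we attain these rates with a policy that restarts its fine comparisons often and its coarse comparisons rarely. Third, we find the sharp dependence on feature dimension under path variation. The lower bounds hold even when every task improves every skill.

**Related work.** The closest curriculum guarantees concern a surrogate (Zhang et al., 2026) or use an unbiased estimate of each update's improvement (Gu et al., 2026). Drifting linear bandits observe the reward itself (Zhao et al., 2020; Hu et al., 2026). Our classification is inspired by that of partial monitoring games (Bartók et al., 2014). We know of no earlier minimax rates for drifting skill increments observed only through their running sum. Appendix A gives further comparisons and credits.

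## 2 Problem Setup

The pool $\mathcal T$ has $M$ tasks. Task $\tau$ has a known loading $a_\tau\in\mathbb R^K$, difficulty $d_\tau\in\mathbb R$, and fixed feature $\phi_\tau\in\mathbb R^{d_f}$. The features are not all equal. In round $t\in[T]$, the selector chooses $\tau_t$ and observes only
$$
y_t\sim\operatorname{Bernoulli}(\rho_{\tau_t}(s_t)),\qquad \rho_\tau(s)=\operatorname{sigmoid}(a_\tau^\top s-d_\tau).
$$
The hidden state $s_t\in[0,1]^K$ then becomes $s_{t+1}=s_t+\Delta_t/T$, where $\|\Delta_t\|_\infty\le1$. The increment may depend on $y_t$, as it does for an agent that learns from failures.

The conditional mean of $\Delta_t$ is $\mu_t(\tau_t)$. The unknown *gain map* $\mu_t$ is affine in the feature and may depend on the entire past. Affinely independent features allow arbitrary gains. Write $\|\mu\|=\max_\tau\|\mu(\tau)\|_\infty$. For $p\in[1,\infty)$ and $V\ge1$, the drift budget is
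$$
\mathbb E\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|^p\le V^pT^{1-p}.\tag{1}
$$
The case $p=1$ bounds path length. If gains are $V$-Lipschitz functions of the state or of $t/T$, then (1) holds for every $p$.

We use the gap weights of Zhang et al. (2026), evaluated at the true state:
$$
g(s)=\operatorname{softmax}\big((\mathbf 1-s)/\gamma\big),\qquad q_t(\tau)=g(s_t)^\top\mu_t(\tau).
$$
These weights are the gradient of the soft minimum $\Psi(s)=-\gamma\log\sum_ke^{-s_k/\gamma}$. By Taylor's theorem, $T^{-1}\mathbb E\sum_tq_t(\tau_t)$ is within $1/(2\gamma T)$ of $\mathbb E[\Psi(s_{T+1})-\Psi(s_1)]$. The objective is therefore the improvement in a smoothed weakest skill.

Let $\mathcal P=\operatorname{conv}\{\phi_\tau:\tau\in\mathcal T\}$. A face $F$ of $\mathcal P$, possibly $\mathcal P$ itself, is *spanning* if $\{a_\tau:\phi_\tau\in F\}$ spans $\mathbb R^K$. Each pool has exactly one of four types.

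- **Vertex type:** every vertex is spanning.
- **Edge type:** every edge is spanning, but some vertex is not.
- **Global type:** $\mathcal P$ is spanning, but some edge is not.
- **Deficient:** $\mathcal P$ is not spanning.

For $M\ge K$ tasks with distinct features, no three collinear, and generic loadings, the first three types correspond to $K=1$, $K=2$, and $K\ge3$.

## 3 Method

The policy measures $\Psi$ before and after a run of practice and eliminates tasks that produce small differences. Measuring also changes the state, so each measurement must correct for its own effect.

**Probes and trials.** A *basis* $\mathcal B$ is a set of $K$ tasks with linearly independent loadings. Extend the logit function from the range of possible success probabilities to a $C^2$ function on $\mathbb R$ with bounded first and second derivatives. Composing it with the inverse of $s\mapsto(a_\tau^\top s-d_\tau)_{\tau\in\mathcal B}$ and with $\Psi$ gives a map $F_{\mathcal B}:\mathbb R^K\to\mathbb R$. This map has bounded first and second derivatives, and
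$$
F_{\mathcal B}(\rho_{\mathcal B}(s))=\Psi(s),\qquad \rho_{\mathcal B}=(\rho_\tau)_{\tau\in\mathcal B}.
$$
A *probe* cycles through $\mathcal B$ exactly $2m$ times. Let $\bar y',\bar y''\in[0,1]^K$ be the mean outcomes in its two halves. Its start and end readings are $F_{\mathcal B}((3\bar y'-\bar y'')/2)$ and $F_{\mathcal B}((3\bar y''-\bar y')/2)$.

A *trial* of task $\sigma$ consists of a probe, $n$ rounds of $\sigma$, and another probe. It returns
$$
Y=\frac Tn\,\big(\text{start reading of the second probe}-\text{end reading of the first}\big).
$$

**Design-based tests.** Let $\mathcal A$ be a set of active tasks and put $x_\tau=(1,\phi_\tau)$. The theorem of Kiefer and Wolfowitz (1960) gives a distribution $\lambda$ on $\mathcal A$ such that $\Sigma=\mathbb E_\lambda[x_\sigma x_\sigma^\top]$ is invertible on the span of these vectors and $x_\tau^\top\Sigma^+x_\tau\le d_f+1$ on $\mathcal A$. Put $w(\tau,\sigma)=x_\tau^\top\Sigma^+x_\sigma$. For $\tau\in\mathcal A$ and every affine $f$,
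$$
\mathbb E_\lambda[w(\tau,\sigma)f(\sigma)]=f(\tau),\qquad \mathbb E_\lambda[w(\tau,\sigma)^2]\le d_f+1,\qquad |w|\le d_f+1.\tag{2}
$$
A *test at resolution $G$* begins with a reference trial of any $\sigma_0\in\mathcal A$. It then runs $S$ more trials, drawing $\sigma_i\sim\lambda$ when trial $i$ begins. It keeps the tasks whose score
$$
\widehat q(\tau)=\frac1S\sum_{i=1}^Sw(\tau,\sigma_i)(Y_i-Y_0)
$$
is within $G/2$ of the largest.

**Choosing the trial length.** Measure time in units of about $T^{2/3}$ rounds. Practicing a task of suboptimality $G$ for $z/G$ units costs $z$. Detecting the resulting difference in skill takes $1/z^2$ units of probing. The pool's type determines the price of those probes.

In a global-type pool they may cost a constant per unit, which suggests $z=1$. In an edge-type pool, two competing tasks lie on a nearly optimal spanning face. Probes then cost about $G$ per unit, which suggests $z=G^{1/3}$. In a vertex-type pool, the current best vertex supplies almost free probes. There $z$ is limited by drift, since a change of order $z^3$ in the gains during a probe can erase the signal.

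**Algorithm overview.** The policy maintains nested active sets at decreasing resolutions and recomputes each from the preceding one. A level's restart period is proportional to the cost of its test, so all levels spend regret at the same rate. Appendix B specifies the schedules.

## 4 Theoretical Analysis

The formal assumptions and all proofs are in Appendix C. Policies may randomize, and they know $T$, $p$, and $V$.

**Definition 1.** Let $\Gamma_t(\tau)=\max_{\tau'}q_t(\tau')-q_t(\tau)$. The *true-skill regret* is
$$
R_T=\frac1T\sum_{t=1}^T\Gamma_t(\tau_t).
$$
The minimax regret $\mathfrak R_T(p,V)$ is the infimum over policies of the supremum of $\mathbb ER_T$ over environments satisfying Assumptions 1 and 2.

This is the dynamic pseudo-regret of Zhang et al. (2026) with the true state in place of the profile. The factor $1/T$ comes from the state update, so $R_T$ is a total amount of skill.

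**Theorem 1.** *Fix a pool, $\gamma>0$, and $p\in[1,\infty)$. There are $c,C>0$ such that, for all $V\ge1$ and $T\ge CV^3$,*
$$
c\left(\frac{V^3}T\right)^{\alpha}\le\mathfrak R_T(p,V)\le C(\log T)^2\left(\frac{V^3}T\right)^{\alpha},
$$
*where*
$$
\alpha=\begin{cases}
\min\left\{\dfrac15,\ \dfrac{p(2p-1)}{5p^2+4p-3}\right\}&\text{for vertex type},\\[3mm]
\min\left\{\dfrac15,\ \dfrac{p}{3p+3}\right\}&\text{for edge type},\\[3mm]
1/6&\text{for global type},\\[1mm]
0&\text{for deficient pools}.
\end{cases}
$$

At $p=1$, every nondeficient pool has exponent $1/6$. Smoother drift helps exactly when all edges are spanning. Edge-type pools reach $1/5$ at $p=3/2$, and vertex-type pools reach it at
$$
p_*=\frac{9+\sqrt{21}}{10}\approx1.358.
$$
For $1<p<3/2$, all four types have different exponents. With directly observed rewards, by contrast, bounded-variation and Lipschitz drift have the same minimax exponent (Besbes et al., 2014; Jia et al., 2023).

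**Theorem 2.** *Suppose that $\|a_\tau\|_1,|d_\tau|\le A$ for all tasks, and that some basis has a loading matrix whose inverse has norm at most $A$. There are $c,C>0$, depending only on $K,\gamma,A$, such that for $V\ge1$ and $T\ge C$,*
$$
\mathfrak R_T(1,V)\le C\log^2(MT)\sqrt{d_fV}\,T^{-1/6}.
$$
*If the distinct features are the $d_f+1$ vertices of a simplex, then also*
$$
\mathfrak R_T(1,V)\ge c\min\big\{1,\sqrt{d_fV}\,T^{-1/6}\big\}.
$$
*Both bounds remain true if the path budget must hold almost surely.*

In terms of $P_T=V/T$, the rate is $\sqrt{d_fP_T}\,T^{1/3}$. Reaching a small regret $\varepsilon$ takes $\widetilde\Theta(d_f^3V^3/\varepsilon^6)$ rounds in the worst case. For $M$ tasks with unrelated gains, the budget is cubic in $M$.

## 5 Conclusion

Binary outcomes suffice for vanishing true-skill regret exactly when the loadings span the skill space. The rate depends on whether nearly optimal tasks can supply the measurements.

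These results assume fixed features, known item parameters, and a known drift budget. They compare actions along the realized history and make no empirical claim. The exponents strictly between $1/6$ and $1/5$ use the expected budget (1), and the vertex-type lower bound below $p_*$ uses gains that react to past practice. We do not determine the corresponding rates for gain paths fixed in advance.

## References

- O. Amichay and Y. Mansour (2025). Rising rested MAB with linear drift. arXiv:2501.04403.
- P. Auer, P. Gajane, and R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- O. Besbes, Y. Gur, and A. Zeevi (2014). Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316.
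- S. Choi, Y. Sattar, Y. Jedra, M. Fazel, and S. Dean (2025). Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.
- B. Clement, D. Roy, P.-Y. Oudeyer, and M. Lopes (2015). Multi-armed bandits for intelligent tutoring systems. *Journal of Educational Data Mining*.
- Z. Gu, J. Light, et al. (2026). Actor-Curator: co-adaptive curriculum learning via policy-improvement bandits for RL post-training. arXiv:2602.20532.
- J. Hahn, P. Todd, and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*.
- Z. Hu, Y. Yao, J. Zhang, and Z. Zhou (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- T. Hwang, H. Choi, H. Ann, and M. Oh (2026). Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.
- S. Jia, Q. Xie, N. Kallus, and P. Frazier (2023). Smooth non-stationary bandits. arXiv:2301.12366.
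- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- J. Kirschner, T. Lattimore, and A. Krause (2023). Linear partial monitoring for sequential decision-making. arXiv:2302.03683.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- T. Matiisen, A. Oliver, T. Cohen, and J. Schulman (2017). Teacher-student curriculum learning. arXiv:1707.00183.
- M. Mussi, A. Metelli, and M. Restelli (2023). Dynamical linear bandits. *ICML*.
- Q. Zhang, H. Wang, Y. Huang, Z. Dai, and S. Qiu (2026). What to practice next? Latent profile-guided task selection for skill-evolving LLM agents. arXiv:2611.18818.
- P. Zhao, L. Zhang, Y. Jiang, and Z.-H. Zhou (2020). A simple approach for non-stationary linear bandits. *AISTATS*.

# Appendix

## A Related Work

**Learning-progress curricula.** Clement et al. (2015) and Matiisen et al. (2017) select tasks by estimated progress or learning-curve slope. Gu et al. (2026) prove a $T^{2/3}P_T^{1/3}$ bound using improvement estimates computed from the actor's likelihood ratios, which our selector cannot see. Amichay and Mansour (2025) fit a line through two half-sample means, as our probes do, but their reward is the observed level of a separate curve for each arm. Estimating a jump by extrapolating from both sides is familiar from regression discontinuity (Hahn et al., 2001).

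**Nonstationary and latent-state bandits.** Variation budgets and periodic restarts follow Besbes et al. (2014) and Zhao et al. (2020). Auer et al. (2019) recheck eliminated arms at several scales. Elimination with an optimal design is standard (Lattimore and Szepesvári, 2020, Chapters 21–22). Mussi et al. (2023), Choi et al. (2025), and Hwang et al. (2026) study observed rewards generated by fixed, stable latent dynamics. Here the effects never decay, their coefficients drift, and the reward is unobserved.

**Partial monitoring.** Spanning edges are analogous to local observability, and a spanning pool is analogous to global observability (Bartók et al., 2014; Kirschner et al., 2023). In those games the feedback concerns the current round. The accumulation of gains in our model leads to different exponents and to the additional distinction between vertices and edges.

## B Algorithms

Assume the pool is not deficient. For a sufficiently large constant $C_0$, set
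$$
L=\log(MT),\qquad S=\lceil C_0d_fL\rceil,\qquad N=(C_0LT^2)^{1/3},\qquad \nu=SNV/T.
$$
If $\nu>1$, the upper bounds follow from $R_T\le2$, so assume $\nu\le1$.

By Jensen's inequality, (1) remains true when $p$ is decreased. We therefore replace $p$ by $1$ for global type, by $\min\{p,3/2\}$ for edge type, and by $\min\{p,p_*\}$ for vertex type. This leaves $\alpha$ unchanged.

If $p=1$, use the *flat* schedule below. Otherwise use the *nested* schedule, with $\theta=1/3$ for edge type and $\theta=p/(6p-3)$ for vertex type. Direct calculation gives, for these values of $\theta$ and the reduced $p\ge1$,
$$
\frac14\le\theta\le\frac13,\qquad \theta p\ge p-1,\qquad \frac1{3\alpha}=\frac1p+\frac23+\theta.\tag{3}
$$
For vertex type, the middle inequality is $5p^2-9p+3\le0$, whose larger root is $p_*$.

| Schedule | Resolution $G_j$ | Trial size $z_j$ | Restart period $H_j$ |
|---|---|---|---|
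| Flat | $2^{1-j}$ | $1$ | $H$ |
| Nested | $2^{(1-j)/\theta}$ | $2^{J-j}\delta^{1/3}=\delta^{1/3-\theta}G_j^\theta$ | $2^{J-j}H$ |

Here $1\le j\le J$, where $J$ is the largest index with $G_J\ge\nu^{3\alpha}$. Put $\delta=G_J$, $G_0=2$, and
$$
n_j=\lceil Nz_j/G_j\rceil,\qquad m_j=\lceil N/z_j^2\rceil,\qquad H=(S+1)\sum_{j=1}^J(n_j+4Km_j).
$$

**Algorithm 1 (Nested restarts).**

1. Let $\mathcal A_0$ contain one task at each vertex. Call any one of them the incumbent.
2. Divide time into blocks $i=0,1,\dots$ of $H$ rounds. In block $i$, visit in increasing order the levels $j$ for which $H_j$ divides $iH$.
3. At a visited level, set $\mathcal A_j=\mathcal A_{j-1}$ if this set is a singleton. Otherwise obtain $\mathcal A_j$ by testing $\mathcal A_{j-1}$ with parameters $G_j,n_j,m_j$ and the following basis:
   - flat schedule: one fixed basis;
   - nested, edge type: a basis on the smallest face containing $\mathcal A_{j-1}$;
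   - nested, vertex type: a basis at the incumbent's vertex.
4. After these tests, make a member of $\mathcal A_J$ the incumbent and select it for the rest of the block.

The face used for edge type has at least two vertices, so it contains an edge and is spanning.

## C Proofs for Theoretical Analysis

### C.1 Assumptions

Let $\mathcal F_{t-1}$ contain all observed and hidden information before the selection in round $t$. The selector's fresh randomization is independent of $\mathcal F_{t-1}$.

**Assumption 1.** The state $s_t\in[0,1]^K$ and affine map $\mu_t$ are $\mathcal F_{t-1}$-measurable, and $\|\mu_t\|\le1$. Given $\mathcal F_{t-1}$, the selector's randomization, and $\tau_t$, the outcome $y_t\in\{0,1\}$ has mean $\rho_{\tau_t}(s_t)$ and $\Delta_t$ has mean $\mu_t(\tau_t)$. Also $\|\Delta_t\|_\infty\le1$.

**Assumption 2.** Inequality (1) holds under every policy.

### C.2 Lemmas for Theorems 1 and 2

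Set $v_1=1/T$ and $v_t=\|\mu_t-\mu_{t-1}\|+1/T$. For a set of rounds $I$, put $D(I)=\sum_{t\in I}v_t$. Since $g$ is Lipschitz and $V\ge1$,
$$
|q_t(\tau)-q_{t-1}(\tau)|\le Cv_t,\qquad \mathbb E\sum_tv_t^p\le(2V)^pT^{1-p}.\tag{4}
$$
The schedules have $T^{-1/15}\le\delta^{1/3}\le z_j\le1$, so rounding changes $n_j$ and $m_j$ by at most a factor of two. Summing geometric series, and using $SN\le T$, gives
$$
H_j\asymp SNz_j/\delta,\qquad G_{j-1}\le16G_j,\qquad m_j\ge N\ge LS^2,\qquad J\le C\log T.\tag{5}
$$
We analyze only complete blocks, so $S(n_j+m_j)\le T$.

By Azuma's inequality and a union bound, there is an event $\mathcal G$ of probability at least $1-1/T$ on which
$$
\Big\|\sum_{t\in I}(\Delta_t-\mu_t(\tau_t))\Big\|_\infty+\Big|\sum_{t\in I}(y_t-\rho_{\tau_t}(s_t))\Big|\le C\sqrt{|I|L}
$$
for every arithmetic progression $I\subseteq[T]$ of step $1$ or $K$. In Lemmas 1 and 2, $C$ does not depend on $C_0$ or on the constant $c_0$ introduced below.

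**Lemma 1.** *Consider a level-$j$ trial of $\sigma$ on an interval $I$ starting at $t_0$, with probe rounds $P\subseteq I$. There is a variable $\xi$ that, given $\mathcal F_{t_0-1}$ and $\sigma$, is centered and sub-Gaussian with variance proxy $CG_j^2/(C_0L)$. On $\mathcal G$,*
$$
|Y-q_{t_0}(\sigma)-\xi|\le C\left(\frac{G_j}{S\sqrt{C_0}}+D(I)+\frac{G_j}{z_j^3}D(P)\right).
$$

*Proof.* Drop the level index. Take one probe, occupying an interval $I'$ that starts at $t'$. Let $\bar\mu$ be the average of $\mu_{t'}$ over its basis. On $\mathcal G$, for $0\le r\le2Km$,
$$
s_{t'+r}=s_{t'}+r\bar\mu/T+O(e),\qquad e=\big(\sqrt{mL}+mD(I')\big)/T.
$$
Since $D(I')\ge m/T$, we have $(m/T)^2\le e$. Taylor's theorem therefore puts $\rho_\tau(s_{t'+r})$ within $O(e)$ of an affine function of $r$ with slope $O(1/T)$.

The two halves sample each basis task at mean offsets $Km/2+O(1)$ and $3Km/2+O(1)$. Thus each extrapolated vector equals $\rho_{\mathcal B}(s)+\zeta+O(e)$. Here $s$ is the state at the relevant endpoint, and $\zeta$ is the same linear combination of the centered outcomes. On $\mathcal G$, $\|\zeta\|\le C\sqrt{L/m}$. Expanding $F_{\mathcal B}$ and using $\|s-s_{t'}\|\le Cm/T$, the reading is
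$$
\Psi(s)+\nabla F_{\mathcal B}(\rho_{\mathcal B}(s_{t'}))^\top\zeta+O(e+L/m).
$$
The middle term is a sum of $2Km$ martingale differences, each bounded by $C/m$.

Let $\xi$ be $T/n$ times the difference of the two probes' middle terms. By Hoeffding's lemma its variance proxy is $CT^2/(n^2m)\le CG^2/(C_0L)$.

On $\mathcal G$, the practice run changes $\Psi$ by
$$
\frac nTq_{t_0}(\sigma)+O\big((\sqrt{nL}+nD(I))/T\big).
$$
It remains to multiply the errors by $T/n$. The probe drift terms are handled by $m/n\le2G/z^3$. For the terms without drift, $S(n+m)\le T$ and $m\ge LS^2$ give
$$
\frac Tn\left(\frac{\sqrt{(n+m)L}}T+\frac Lm\right)\le\frac{2T}{nS}\sqrt{\frac Lm}\le\frac{2G}{S\sqrt{C_0}}.\qquad\square
$$

A *level-$j$ epoch* is the interval between consecutive restarts of that level, truncated after the last complete block. Let $E$ be such an epoch, and let $P$ be the set of all probe rounds in its level-$j$ test. For a sufficiently small constant $c_0$, call $E$ *calm* if
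$$
D(E)\le c_0G_j\quad\text{and}\quad D(P)\le c_0z_j^3.\tag{6}
$$

**Lemma 2.** *With probability at least $1-C/T$, the following holds at every level $j$. If a level-$j$ epoch $E$ and the epochs of levels $1,\dots,j-1$ containing it are calm, then for all $t\in E$, its set $\mathcal A_j$ contains a maximizer of $q_t$ and satisfies $\max_{\mathcal A_j}\Gamma_t\le G_j$.*

*Proof.* Fix a test and $\tau\in\mathcal A_{j-1}$, and write $G=G_j$. Let trial $i$ start at $t_i$ and have noise $\xi_i$ as in Lemma 1. For $1\le i\le S$, put
$$
f_i=q_{t_i}-Y_0,\qquad \chi_i=\mathbb I\{\max_{\mathcal A_{j-1}}|f_i|\le18G\},\qquad X_i=\chi_iw(\tau,\sigma_i)\big(f_i(\sigma_i)+\xi_i\big).
$$
Both $f_i$ and $\chi_i$ are determined before $\sigma_i$ is drawn. By (2), $X_i$ has conditional mean $\chi_if_i(\tau)$. Its conditional absolute moment of order $k\ge2$ is at most $k!(d_f+1)^{k-1}(CG)^k$.

The martingale Bernstein inequality states that if these moments are at most $k!\,vb^{k-2}/2$, the centered sum exceeds $\sqrt{2Svx}+bx$ in absolute value with probability at most $2e^{-x}$. Take $x=2L$ and a union bound over at most $T$ tests and $M$ tasks. With probability at least $1-C/T$, the event $\mathcal G$ holds and every test satisfies
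$$
\Big|\frac1S\sum_i\big(X_i-\chi_if_i(\tau)\big)\Big|+|\xi_0|\le\frac{CG}{\sqrt{C_0}}.\tag{7}
$$

On this event, use induction on $j$. The conclusion holds for $\mathcal A_0$, since an affine function is maximized at a vertex. If $\mathcal A_{j-1}$ is a singleton, its member is optimal and there is nothing to prove.

Otherwise, gaps on $\mathcal A_{j-1}$ are at most $16G$ throughout $E$. Lemma 1, (4), (6), and (7) give
$$
|Y_0-q_t(\sigma_0)|\le CG(C_0^{-1/2}+c_0)\qquad(t\in E).
$$
Hence every $\chi_i$ equals one. The trials are disjoint and $|w|/S\le1$, so their remainders in Lemma 1 contribute at most $CG(C_0^{-1/2}+c_0)$ to a score. Together with (4) and (7), this gives
$$
|\widehat q(\tau)-(q_t(\tau)-Y_0)|\le G/4\qquad(t\in E)
$$
for suitable $C_0$ and $c_0$. A maximizer therefore survives, and every survivor has gap at most $G$. $\square$

**Lemma 3.** *There is a constant $C_{\mathcal P}$ with the following property. If $\Gamma$ is affine and nonnegative on $\mathcal P$, and $\tau$ lies on the smallest face containing a nonempty task set $\mathcal A$, then $\Gamma(\tau)\le C_{\mathcal P}\max_{\mathcal A}\Gamma$.*

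*Proof.* The centroid $x$ of $\mathcal A$ lies in the relative interior of this face, because any face containing $x$ contains $\mathcal A$. Thus $x=\epsilon\phi_\tau+(1-\epsilon)x'$ for some $\epsilon\in(0,1]$ and $x'\in\mathcal P$. It follows that $\Gamma(\tau)\le\Gamma(x)/\epsilon$. There are finitely many pairs $(\mathcal A,\tau)$. $\square$

**Lemma 4.** *Consider two environments that continue the same history, with states $s_t,s_t'$ determined by the tasks selected. Stop the transcript by a stopping rule depending on those tasks. Suppose that, along every task sequence,*
$$
\sum_{t\text{ up to stopping}}\big(a_{\tau_t}^\top(s_t-s_t')\big)^2\le1.
$$
*Then the two stopped transcripts have total variation distance at most $1/4$.*

*Proof.* The second derivative of $\log(1+e^x)$ is at most $1/4$. Bernoulli laws with logits $x,x'$ therefore have relative entropy at most $(x-x')^2/8$. Apply the chain rule and Pinsker's inequality. $\square$

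### C.3 Proof of the Upper Bounds

Deficient pools need only $R_T\le2$. For other pools, work on the event of Lemma 2. Its complement contributes $O(1/T)$ to the expectation.

For a complete block $B$, let $j(B)\ge0$ be the largest index such that its epochs of levels $1,\dots,j(B)$ are calm. Put $G_B=G_{j(B)}$. The active sets are nested, so
$$
\Gamma_t(\tau)\le\max\{G_j,G_B\}\qquad(t\in B,\ \tau\in\mathcal A_j).\tag{8}
$$

**Cost within a block.** Rounds in step 4 have gap at most $G_B$. By (8), the practice runs of a level-$j$ test cost at most $G_B$ per round, plus $(S+1)n_jG_{j-1}\le CSNz_j$ in total. The probes fall into three cases.

- *Flat schedule.* There are $O(SN)$ probe rounds, and $z_j=1$. They cost $O(SNz_j)$.
- *Edge type.* Here $m_j=n_j$. By Lemma 3, the bound for practice runs also applies to probes, up to a constant.
- *Vertex type.* Probe tasks have the same feature, and hence the same gap, as the incumbent of the preceding block $B^-$. By (4) and (8), this gap is at most $\min\{2,G_{B^-}+CD(B)\}$. Either $G_B=2$ or $D(B)\le c_0G_B$, so it is at most $G_{B^-}+CG_B$.

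The first block and any incomplete block cost at most $4H$ together. Consequently,
$$
TR_T\le C\Big[H+H\sum_BG_B+\sum_{j=1}^J(1+T/H_j)SNz_j\Big].
$$
By (5), $H/T\le C\nu/\delta$ in the flat schedule and $H/T\le C\nu\delta^{-2/3}$ in the nested schedule. Both are $O(\delta)$, since $\delta\ge\nu^{1/2}$ and $\delta\ge\nu^{3/5}$, respectively. Also $SN/T\le\nu\le\delta$.

Let $U_j$ count the level-$j$ epochs that are not calm. A block with $j(B)=j-1<J$ lies in one of these epochs, so
$$
R_T\le CJ\delta+\frac CT\sum_{j=1}^JH_jG_jU_j.\tag{9}
$$

**Counting epochs that are not calm.** Each such epoch satisfies
$$
\sum_{t\in E}v_t^p\ge cG_j^pH_j^{1-p}.\tag{10}
$$
If the first condition in (6) fails, this follows from Hölder's inequality. In the flat and edge schedules $z_j^3\ge G_j$, so failure of the second condition implies failure of the first.

In the vertex schedule, $|P|\le CSN/z_j^2$. If the second condition fails, Hölder's inequality gives
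$$
\sum_{t\in P}v_t^p\ge c(SN)^{1-p}z_j^{5p-2}.
$$
The choice of $\theta$ gives $z_j^{6p-3}=G_j^p\delta^{p-1}$. By (5), the last bound is again (10).

Combining (4), (5), and (10),
$$
\frac{H_jG_j}T\,\mathbb EU_j\le C\left(\frac{\nu z_j}\delta\right)^pG_j^{1-p}.
$$
In the flat schedule this is $C\nu/\delta\le C\delta$. In the nested schedule it equals
$$
C\nu^p\delta^{-p(2/3+\theta)}G_j^{\theta p+1-p}\le C\delta,
$$
by (3), $G_j\le1$, and $\nu\le\delta^{1/(3\alpha)}$.

Finally, $\delta\le16\nu^{3\alpha}$ and $\nu^3\le Cd_f^3L^4V^3/T$. Substituting into (9) gives
$$
\mathbb ER_T\le CJ\delta\le CL^2\left(\frac{d_f^3V^3}T\right)^\alpha.
$$
The flat schedule uses one basis and does not use Lemma 3. With the basis in Theorem 2, its constants depend only on $K,\gamma,A$. This proves both upper bounds. $\square$

### C.4 Proof of the Lower Bounds

Fix any policy. The parameters in this subsection are chosen afresh. Put $\eta=V^3/T$, which we may take to be sufficiently small. In particular, $T\ge1/\eta$ is large.

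Each construction uses a direction $u\ne0$. The values of $g$ on the open cube contain a relatively open subset of the probability simplex, so they span $\mathbb R^K$. Choose an interior $s_1$ with $g(s_1)^\top u\ne0$. After multiplying $u$ by a scalar, there is $r>0$ such that the cube of radius $r$ about $s_1$ lies in $[0,1]^K$ and has $g^\top u\ge1$ throughout. For $u=\mathbf 1$, take $s_1=\mathbf 1/2$ and $r=1/2$. We always use $\Delta_t=\mu_t(\tau_t)\in(0,r]^K$, so the state stays in this cube.

Divide time into windows of $4h\le T$ rounds. There are at least $T/(8h)$ complete windows, and leftover rounds use the unperturbed gains. Index each window by $t=1,\dots,4h$ and set
$$
\psi_t=\min\{t/h,\ 1,\ (3h-t)_+/h\}.
$$
Thus $\psi_t=1$ on the *plateau* $h<t\le2h$. Each window has a fresh hidden mode, and all comparisons condition on the full history before it. Below, $c_1$ is a sufficiently small constant, chosen before $\eta$ is taken small.

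**Construction I: two nearly tied tasks.** Choose an edge $F$. Let $\ell$ be affine with values $-1$ and $1$ at its endpoints. Let $f$ be affine, zero on $F$, and in $(0,1]$ at every task off $F$. In each window draw a uniform sign $\omega$ and use
$$
\mu_t(\tau)=\frac r4(2-f(\tau))\mathbf 1+\omega\delta\psi_t\ell(\tau)u,\qquad h=\lceil C_1\delta T/V\rceil.
$$
For a large fixed $C_1$, successive maps differ by at most $V/T$. Hence (1) holds for every $p$. For small $\delta$, every task off $F$ has gap at least a positive constant. On the plateau, a task on $F$ with $\omega\ell(\tau)\le0$ has gap at least $\delta$.

Put $n=\lceil\delta h\rceil$ and stop at the $n$th selection off $F$, or at the window's end. Along a common task sequence, the states under the two signs differ by a multiple of $u$ of norm at most $C\delta h/T$. We use three choices.

| Pool | Choice of $F$ and $u$ | Bound on the sum in Lemma 4 | $\delta$ |
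|---|---|---|---|
| Any | Any edge, $u=\mathbf 1$ | $Ch(\delta h/T)^2\le C\delta^5/\eta$ | $c_1\eta^{1/5}$ |
| Global type | A nonspanning edge, $u$ orthogonal to its loadings | $Cn(\delta h/T)^2\le C\delta^6/\eta$ | $c_1\eta^{1/6}$ |
| Deficient | Any edge, $u$ orthogonal to all loadings | $0$ | $c_1$ |

In each row, $h\asymp\delta T/V$, $4h\le T$, and $1\le\delta h\le n\le h/2$. For small $c_1$, Lemma 4 applies.

Let $B_\omega$ be the event that either $n$ selections are off $F$, or at least $h/4$ plateau selections are on $F$ with $\omega\ell\le0$. Both events are determined by the stopped transcript, and their union is certain. Hence
$$
\Pr_+(B_+)+\Pr_-(B_-)\ge3/4.
$$
Under sign $\omega$, the gaps sum to at least $c\delta h$ on $B_\omega$. Summing over windows gives $\mathbb ER_T\ge c\delta$.

This proves Theorem 1 except for edge type with $p<3/2$ and vertex type with $p<p_*$.

**Construction II: a rare improvement.** Choose a vertex $x$ and an affine $f$ that vanishes at $x$, is positive at all other features, and has maximum one. Choose affine $f_1,\dots,f_k$ whose supports $\mathcal S_i$ in the pool are disjoint, with $f_i=f$ on $\mathcal S_i$ and $\max f_i=1$.

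For a general pool, take $k=1$ and $f_1=f$. For a simplex and any $k\le d_f$, take $f=1$ at all other vertices, and let the $f_i$ be barycentric coordinates of $k$ of them.

Fix a small constant $\epsilon>0$. An inactive window uses $\mu^0(\tau)=(r/2-\epsilon f(\tau))\mathbf 1$. With probability $\kappa=kn/h$ the window is active. It then draws $i\in[k]$ uniformly and uses
$$
\mu_t(\tau)=\mu^0(\tau)+2\epsilon\big(\psi_tf_i(\tau)-o_t\big)u.
$$
The predictable offset $o_t\in[0,1]$ is common to all tasks, so it cancels from every gap. There are three cases.

- **(a)** For edge type and $p<3/2$, take a nonspanning vertex $x$, a direction $u$ orthogonal to its loadings, $k=1$, $\theta=1/3$, and $o_t=0$.
- **(b)** For vertex type and $p<p_*$, take $u=\mathbf 1$, $k=1$, and $\theta=p/(6p-3)$.
- **(c)** For Theorem 2, take $u=\mathbf 1$, $p=1$, $\theta=1/3$, and $\alpha=1/6$. Assume for now that $k^3\eta$ is sufficiently small.

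The identity in (3) holds in each case. Set
$$
\delta=(k^3\eta)^\alpha,\quad z=\delta^{1/3-\theta},\quad n=\lceil c_1zT^{2/3}\rceil,\quad b=\lceil T^{2/3}/z^2\rceil,\quad h=\lceil kzT^{2/3}/\delta\rceil.
$$
Since $T^{-1/15}\le z\le1$, rounding costs at most a factor of two. By (3),
$$
\kappa\asymp c_1\delta,\qquad hV/T\asymp\delta^{1/p},\qquad h/b\ge\delta^{-3\theta}/2.\tag{11}
$$
In particular, $\kappa\le1/2$, $n\le h/2$, $2b\le h$, and $4h\le T$.

*Concealing the improvement.* In cases (b) and (c), the offset gradually takes back the extra gain from the first $n$ selections in $\mathcal S_i$. Let $\beta_t=\psi_tf_i(\tau_t)$ at those selections and $\beta_t=0$ otherwise. Define
$$
\Lambda_l=\frac{(b-|l-b|)_+}{b^2},\qquad o_t=\sum_{t'<t}\beta_{t'}\Lambda_{t-t'}.
$$
The weights $\Lambda_l$ are supported on $1\le l<2b$ and sum to one. Thus $o_t\in[0,1]$ is predictable. It vanishes by the window's end because $2b\le h$.

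Compare active mode $i$ with the inactive mode, stopping at the $n$th selection in $\mathcal S_i$ or at the window's end. In case (a), only selections in $\mathcal S_i$ have different logits. The sum in Lemma 4 is at most $Cn^3/T^2\le Cc_1^3$.

In cases (b) and (c), the state difference up to stopping is $2\epsilon e_tu/T$, where
$$
e_t=\sum_{t'<t}(\beta_{t'}-o_{t'})=\sum_{t'<t}\beta_{t'}\sum_{l\ge t-t'}\Lambda_l.
$$
This is a sum of at most $n$ sequences, each bounded by one and supported on at most $2b$ rounds. Hence $\sum_te_t^2\le2n^2b$, and the sum in Lemma 4 is at most $Cn^2b/T^2\le Cc_1^2$. The lemma applies in all three cases.

*Checking the drift budget.* We have $\sum_t|\psi_t-\psi_{t-1}|^p=2h^{1-p}$. Minkowski's inequality gives
$$
\sum_t|o_t-o_{t-1}|^p\le2n^pb^{1-2p}\le Ch^{1-p}.
$$
The last step uses $z^{6p-3}=\delta^{p-1}$ in case (b), and $p=z=1$ in case (c). By (11), the left side of (1) is therefore at most
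$$
C(T/h)\,\kappa h^{1-p}\le Cc_1V^pT^{1-p}.
$$
For small $c_1$, the budget holds under every policy.

*Bounding the regret.* In an inactive window, each selection in any $\mathcal S_i$ has gap at least a positive constant. On the plateau of active mode $i$, every task outside $\mathcal S_i$ has gap at least $\epsilon$.

Let $B_i$ be the event that $\mathcal S_i$ is selected at least $n$ times. Write $\Pr_0$ and $\Pr_i$ for the inactive and active laws. Lemma 4 gives $\Pr_0(B_i)+\Pr_i(B_i^c)\ge3/4$. The expected sum of gaps in a window is therefore at least
$$
c\sum_{i=1}^k\Big[(1-\kappa)n\Pr_0(B_i)+\frac{\kappa h}k\Pr_i(B_i^c)\Big]\ge c'kn.
$$
Summing over windows yields $\mathbb ER_T\ge c'\kappa/8\ge c''\delta$. Cases (a) and (b) complete the proof of Theorem 1.

In case (c), the constants depend only on $A$, and $\delta=\sqrt{kV}\,T^{-1/6}$. If $d_f^3\eta$ is sufficiently small, take $k=d_f$. Otherwise decrease $k$ and $V$, keeping both at least one, until $k^3V^3/T$ is of the order of a sufficiently small constant. This is possible for $T\ge C$ and gives a constant lower bound.

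It remains to enforce the budget almost surely in case (c). For small $\epsilon$, each active window uses path length at most one. Stop activating windows once $\lfloor V\rfloor$ have been active. By (11), the expected number of activations without this cap is at most $Cc_1V$. For small $c_1$, Markov's inequality shows that the cap is reached with probability at most $1/2$. Each window that begins before the cap is reached has the same conditional lower bound, so the total falls by at most a factor of two. This proves Theorem 2. $\square$
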